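\documentclass[a4paper,10pt]{amsart}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rmq}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\aff}{aff}

\begin{document}
\title{An $\ell_1$-oracle inequality with logarithmic tuning and fast remainder for the Lasso in mixtures of multivariate Gaussian regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Lasso in a mixture of $k$ Gaussian regressions with $p$ covariates and $q$ responses. The $\ell_1$-oracle inequality of Devijver for the Kullback--Leibler loss requires a regularization parameter of order at least $kq^2(\log n)^2\sqrt{\log(p)/n}$, and its remainder decreases like $n^{-1/2}$ at best. We show that the order $\sqrt{\log(e/a_\pi)\log(2kpq+1)/n}$ suffices, where $a_\pi$ is the lower bound on the proportions. The leading constant is $1+\eps$, and the remainder is $kq(q+k)/n$ up to logarithms. The bound also contains a second-order term, which cannot be removed in general. For $k\le q$ the remainder is optimal up to logarithms. When the covariance matrices are prescribed, $q$ enters the whole bound only through its logarithm. We assume no eigenvalue condition on the design, no margin condition and no separation of the components.
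\end{abstract}
\maketitle

\section*{Introduction}

A mixture of regressions describes a population made of $k$ unobserved groups, each with its own linear relation between covariates $x\in\mathbb R^p$ and a response $Y\in\mathbb R^q$. There are $kpq$ regression coefficients, often many more than the $n$ observations. The Lasso of Tibshirani \cite{Tib} deals with this by penalizing their $\ell_1$-norm.

Two types of guarantees are known in mixtures. The first gives fast rates under sparsity and further structural conditions. St\"adler, B\"uhlmann and van de Geer \cite{SBG} use restricted eigenvalue and margin conditions. Pham, Rinaldo and Ho \cite{PRH} treat location mixtures with known covariance, fixed $k$, and sparse means of bounded Euclidean norm. The second type, developed for least squares by Massart and Meynet \cite{MM}, needs no such conditions and compares the risk with the best trade-off between approximation error and $\ell_1$-norm. Meynet \cite{Mey} proved an inequality of this type for mixtures with $q=1$, and Devijver \cite{Dev} extended it to all $q$. For a bounded design and bounded parameters, the result of \cite{Dev} is
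\[
E[KL_n(s_0,\hat s(\lambda))]\le(1+\kappa^{-1})\inf_\xi\{KL_n(s_0,s_\xi)+\lambda|\beta|_1\}+\lambda+O\Big(\frac{k^{3/2}q\log n}{a_\pi\sqrt n}\Big),
\]
where $a_\pi$ bounds the proportions from below, provided that
\[
\lambda\gtrsim\frac{kq^2(\log n)^2}{a_\pi}\sqrt{\frac{\log(2p+1)}n}.
\]
Nguyen, Nguyen, Chamroukhi and McLachlan \cite{NNCM} obtain an analogue for mixtures of experts, with a factor $q^{5/2}$, and leave the optimal dependence on the parameters open. These bounds tend to zero only if $q=o(n^{1/4})$, even when the true regression coefficients vanish.

For fixed $k$ and $q$, it is known how to avoid the powers of $\log n$. Van de Geer \cite{vdG} reaches the order $\sqrt{\log(p)/n}$ by a multivariate contraction theorem with constant of order $2^k$, and Maurer \cite{Mau} gives a vector contraction inequality with an absolute constant. A direct use of contraction still pays for the Lipschitz constant of the log-likelihood in the means, which is of order $\sqrt q$. It also leaves a remainder of order $n^{-1/2}$ for the proportions and covariances. Remainders of order $1/n$, up to logarithms, appear in \cite{CLP,Dev2}, for dimension-based penalties and the weaker Jensen--Kullback--Leibler loss.

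In this paper we keep the estimator and the loss of \cite{Dev}, and improve the dependence on the dimensions. Our condition on $\lambda$ is logarithmic in $p$, $q$, $k$ and $1/a_\pi$. It involves neither $\log n$ nor the bound on the means. The remainder is essentially the number of unpenalized parameters divided by $n$. The true density need not belong to the model.

The proof uses no contraction. We round the regression coefficients at random, as Barron, Huang, Li and Luo \cite{BHLL} and Chatterjee and Barron \cite{CB} do to obtain Bhattacharyya risk bounds in other models. In a Gaussian mixture, the cost of rounding turns out to be free of the dimensions. For the empirical criterion this follows from the inequality behind the EM algorithm \cite{DLR}, and for the loss it follows from a Lipschitz property of $\sqrt{KL}$. The main difficulty is that a log-likelihood ratio may be of order $q$. We isolate its large values in a term which is random only through the latent label. That term is controlled by margin bounds at several scales, in the spirit of Srebro, Sridharan and Tewari \cite{SST}, using the two covering methods discussed by Zhang \cite{Zha}.

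Section \ref{s:frame} sets up the model. Section \ref{s:main} contains the oracle inequality and two lower bounds. In Section \ref{s:proof} the inequality is deduced from three propositions, which are proved in Section \ref{s:props}. The lemmas and the lower bounds are proved in Section \ref{s:details}.

\section{Notation and framework}\label{s:frame}

\subsection{The mixture regression model}
The covariates $x_1,\dots,x_n\in\mathbb R^p$ are deterministic and not all zero. The responses $Y_1,\dots,Y_n\in\mathbb R^q$ are independent, and $Y_i$ has density $s_0(\cdot|x_i)$. Let $\varphi(\cdot\,;\mu,\Omega)$ be the Gaussian density with mean $\mu$ and covariance $\Omega^{-1}$. We fit
\[
s_\xi(y|x)=\sum_{l=1}^k\pi_l\,\varphi(y;\beta_lx,\Omega_l),\qquad \xi=(\pi_l,\beta_l,\Omega_l)_{l\le k},\quad\beta_l\in\mathbb R^{q\times p}.
\]
We write $|v|$ for the Euclidean norm, $|v|_\Omega^2=v^t\Omega v$, and
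\[
|\beta|_1=\sum_{l,z,j}|\beta_{l,z,j}|,\qquad\|x\|_n^2=\max_j\frac1n\sum_{i=1}^nx_{i,j}^2,\qquad\|x\|_\infty=\max_{i,j}|x_{i,j}|.
\]
The quantity $\|x\|_{\max,n}$ of \cite{Dev} lies between $\|x\|_n$ and $\|x\|_\infty$.

\subsection{Boundedness assumptions}
Fix positive numbers $a_\pi\le1/k$, $a_\Sigma\le A_\Sigma$ and $A_\beta$. Fix also a partition of $\{1,\dots,q\}$ into blocks of size at most $b$. We require the $\Omega_l$ to be symmetric and block diagonal, and
\begin{equation}\label{bounds}
\sum_l\pi_l=1,\qquad\pi_l\ge a_\pi,\qquad a_\Sigma I\preceq\Omega_l\preceq A_\Sigma I,\qquad\max_i|\beta_lx_i|_\infty\le A_\beta.
\end{equation}
There are two cases for the parameter set $\Xi$.
\begin{itemize}
\item[(U)] \emph{Unknown covariances.} $\Xi$ consists of all such $\xi$.
\item[(P)] \emph{Prescribed covariances.} In addition, $(\Omega_1,\dots,\Omega_k)$ is held at a given value.
\end{itemize}
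The model of \cite{Dev} is case (U) with a single block, so that $b=q$. As in \cite{NNCM}, we take $a_\Sigma$ and $A_\Sigma$ to be spectral bounds. In \cite{Dev} they are phrased in terms of matrix coefficients, but the proof there uses spectral consequences such as $\det\Omega_l\ge a_\Sigma^q$.

We assume that the true density has the form
\begin{equation}\label{truth}
s_0(y|x_i)=\sum_{r=1}^k\pi^0_{ir}\,\varphi(y;\mu^0_{ir},\Omega^0_r),\qquad\pi^0_{ir}\ge a_\pi,\quad|\mu^0_{ir}|_\infty\le A_\beta,\quad a_\Sigma I\preceq\Omega_r^0\preceq A_\Sigma I.
\end{equation}
This holds if $s_0$ belongs to the model, as assumed in \cite{Dev}. It also allows nonlinear means, proportions that vary with $i$, and covariances without block structure.

\subsection{Penalized maximum likelihood}
With $KL(s,t)=\int s\log(s/t)$, the loss is
\[
KL_n(s,t)=\frac1n\sum_{i=1}^nKL\big(s(\cdot|x_i),t(\cdot|x_i)\big).
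\]
The Lasso is $\hat s(\lambda)=s_{\hat\xi}$, where $\hat\xi$ is any measurable choice of
\[
\hat\xi\in\operatorname*{argmin}_{\xi\in\Xi}\Big\{-\frac1n\sum_{i=1}^n\log s_\xi(Y_i|x_i)+\lambda|\beta|_1\Big\}.
\]
The minimum is attained for $\lambda>0$, since the criterion is continuous and has compact sublevel sets. We compare the risk with the oracle value
\[
\cO(\lambda)=\inf_{\xi\in\Xi}\{KL_n(s_0,s_\xi)+\lambda|\beta|_1\}.
\]

\section{Oracle inequality}\label{s:main}

The statement involves three logarithmic quantities,
\[
w=\log\frac e{a_\pi},\qquad L=\log(2kpq+1),\qquad\Lambda=\log\frac{e\,nq(1+A_\Sigma A_\beta^2)}{a_\pi},
\]
and the remainder
\[
R=\frac{D\Lambda^2}n,\qquad D=\begin{cases}kq(b+k)(1+A_\Sigma A_\beta^2)&\text{in case (U)},\\ k&\text{in case (P)}.\end{cases}
\]

\begin{theo}\label{main}
Assume \eqref{bounds} and \eqref{truth}, and let $\eps\in(0,1]$. There is a constant $\kappa\ge1$, depending only on $\eps$ and $A_\Sigma/a_\Sigma$, with the following properties.

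\textup{(i)} If
\begin{equation}\label{lambda}
\lambda\ge\kappa\,\|x\|_n\sqrt{\frac{A_\Sigma\log(e/a_\pi)\log(2kpq+1)}n},
\end{equation}
then
\begin{equation}\label{oracle}
E[KL_n(s_0,\hat s(\lambda))]\le(1+\eps)\,\cO(\lambda)+\kappa R+\kappa\gamma\,\big(\cO(\lambda)+R\big)^2.
\end{equation}
Here $\gamma=A_\Sigma\|x\|_\infty^2L\Lambda^2/(n\lambda^2)$ in case \textup{(U)}. In case \textup{(P)}, $\gamma$ is this quantity divided by $a_\pi$.

\textup{(ii)} Let $M=w+q(1+A_\Sigma A_\beta^2)$. If $\lambda\ge\kappa\|x\|_n\sqrt{A_\Sigma ML/n}$, then
\[
E[KL_n(s_0,\hat s(\lambda))]\le(1+\eps)\,\cO(\lambda)+\kappa MR.
\]
\end{theo}

Part (i) is the main result. To read it, suppose that $|x_{i,j}|\le1$ and take $\lambda=\kappa\sqrt{A_\Sigma wL/n}$. In case (U) we have $\kappa\gamma\le\Lambda^2$. Hence, as soon as $\cO(\lambda)+R\le\eps/\Lambda^2$,
\[
E[KL_n(s_0,\hat s(\lambda))]\le(1+2\eps)\inf_{\xi\in\Xi}\{KL_n(s_0,s_\xi)+\lambda|\beta|_1\}+(\kappa+1)R.
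\]
Compared with \cite{Dev}, the price of a unit of $\ell_1$-norm is divided by $kq^2(\log n)^2/a_\pi$, up to logarithms of $q$ and $1/a_\pi$.

Suppose that $k$ and the constants in \eqref{bounds} are fixed. Up to logarithms, the remainder tends to zero for $q\ll\sqrt n$ with full covariance matrices, and for $q\ll n$ with diagonal ones. In case (P), both $p$ and $q$ may exceed every power of $n$.

Part (ii) has no second-order term and does not involve $\|x\|_\infty$. Its condition on $\lambda$ grows like $\sqrt{q\log(2q)}$ in $q$, where that of \cite{Dev} grows like $q^2$.

The next proposition shows that neither of the last two terms of \eqref{oracle} can be dropped.

\begin{prop}\label{lower}
\textup{(a)} Consider case \textup{(U)} with all blocks of size $b$, $a_\Sigma\le1/3$, $A_\Sigma\ge2$ and $kqb\le n$. There are absolute constants $c,C>0$ such that, for every design and every estimator $\tilde s$, some $s_0$ in the model with $\beta=0$, hence with $\cO(\lambda)=0$, satisfies
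\[
E[KL_n(s_0,\tilde s)]\ge c\,\frac{k'qb}n,\qquad k'=\begin{cases}k&\text{if }q\ge C\log(2n),\\1&\text{otherwise.}\end{cases}
\]

\textup{(b)} Let $k=2$, $q=1$, $a_\pi=1/2$ and $a_\Sigma=A_\Sigma=1$. Let $p=n$, and let the design be a Hadamard matrix. For every estimator $\tilde s$ with values in the model, some $s_0$ in the model with $|\beta|_1\le2A_\beta\sqrt n$ satisfies
\[
E[KL_n(s_0,\tilde s)]\ge A_\beta^2/128-2.
\]
\end{prop}

In the setting of (a), $R$ is optimal up to logarithms when $k\le b$ and $A_\Sigma A_\beta^2$ is bounded. (If $k'\neq k$, then $k\le q<C\log(2n)$.) In (b), take $A_\beta=\sqrt n$ and equality in \eqref{lambda}. Then $\cO(\lambda)+R\lesssim\sqrt{n\log n}$, whereas the risk is at least of order $n$. So at the level \eqref{lambda}, no bound linear in $\cO(\lambda)+R$ holds uniformly in $A_\beta$, and the quadratic term is attained up to logarithms.

\begin{rmq}
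For $k=q=1$ and a prescribed variance we recover linear regression, where the order $\sqrt{\log(p)/n}$ per unit of $\ell_1$-norm is minimax in the usual high-dimensional range \cite{RWY}. We do not claim that the factors $w$ and $\Lambda^2$ are optimal, and we do not track the dependence of $\kappa$ on $\eps$ and $A_\Sigma/a_\Sigma$.
\end{rmq}

\section{Proof of the oracle inequality}\label{s:proof}

\subsection{Notation}
Multiplying the responses by $\sqrt{A_\Sigma}$ multiplies $\beta$ and $A_\beta$ by $\sqrt{A_\Sigma}$, divides $\lambda$ by $\sqrt{A_\Sigma}$, and preserves the loss. We may therefore assume that $A_\Sigma=1$, and we write $a=a_\Sigma$. It is enough to take $\eps\le1/50$ and to obtain the leading constant $1+46\eps$. Until Section \ref{s:lower}, $c$ and $C$ denote positive constants that depend only on $(\eps,a)$. Put
\[
T=q(1/a+2A_\beta^2)\ge1.
\]
Note that $\log k\le w\le\Lambda$ and $\log(2nT)\le C\Lambda$. Let $\Xi^+$ be defined like $\Xi$, but without the constraint on $|\beta_lx_i|_\infty$.

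Write $\varphi^0_{ir}=\varphi(\cdot\,;\mu^0_{ir},\Omega^0_r)$. Introduce labels $Z_i$ such that the pairs $(Z_i,Y_i)$ are independent, $P(Z_i=r)=\pi^0_{ir}$, and $Y_i$ has density $\varphi^0_{ir}$ given $Z_i=r$. For $\xi\in\Xi^+$, the divergence from a true component to the closest fitted one is
\begin{equation}\label{defd}
d_{ir}(\xi)=\min_lKL\big(\varphi^0_{ir},\varphi(\cdot\,;\beta_lx_i,\Omega_l)\big)=\min_l\Big\{c_{rl}+\tfrac12|\mu^0_{ir}-\beta_lx_i|^2_{\Omega_l}\Big\}.
\end{equation}
Here $c_{rl}=\frac12\sum_z(g_z-1-\log g_z)$, where the $g_z\in[a,1/a]$ are the eigenvalues of $\Omega_l(\Omega_r^0)^{-1}$. Thus $0\le c_{rl}\le q/(2a)$, and $d_{ir}\le T$ on $\Xi$.

Fix a threshold $B\ge B_0:=32w/(a\eps^2)$ and set $F_{ir}(\xi)=(\sqrt{d_{ir}(\xi)}-\sqrt B)_+^2$. We work with the sums
\begin{align*}
\cL(\xi)&=\sum_i\log\frac{s_0(Y_i|x_i)}{s_\xi(Y_i|x_i)},&\cK(\xi)&=E\cL(\xi)=nKL_n(s_0,s_\xi),\\
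\hat F(\xi)&=\sum_iF_{iZ_i}(\xi),&\bar F(\xi)&=E\hat F(\xi)=\sum_{i,r}\pi^0_{ir}F_{ir}(\xi).
\end{align*}
For a countable family of integrable variables $X_\theta$, we shall use
\begin{equation}\label{max}
\exp\Big(E\sup_\theta X_\theta\Big)\le E\exp\Big(\sup_\theta X_\theta\Big)\le\sum_\theta Ee^{X_\theta}.
\end{equation}

\subsection{Main propositions}
Theorem \ref{main} follows from a uniform comparison of $\cK$ and $\cL$.

\begin{theo}\label{uniform}
Let $B\ge B_0$ and $\lambda\ge C\|x\|_n\sqrt{BL/n}$, with $C$ large enough. There are random variables $W$ and $W'$, with $EW\le C(B+\Lambda)D\Lambda$ and $E(W')^2\le C(D\Lambda)^2$, such that for all $\xi\in\Xi$,
\begin{align}
(1-23\eps)\cK(\xi)&\le\cL(\xi)+\tfrac12n\lambda|\beta|_1+C\Lambda^2L\|x\|_\infty^2|\beta|_1^2\,\mathbf 1_{B<T}+W,\label{u1}\\
0&\le\cL(\xi)+\tfrac12n\lambda|\beta|_1+W'.\label{u2}
\end{align}
\end{theo}

The proof rests on three propositions. The first concerns a single parameter. Once the effect of the labels is subtracted, an exponential inequality holds with an exponent $\eta$ that does not depend on $q$ or $A_\beta$.

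\begin{prop}\label{p:exp}
Let $\eta=c/B\le1$, with $c$ small enough. For every $\xi\in\Xi^+$ we have $\bar F(\xi)\le2\cK(\xi)$ and
\begin{equation}\label{exp}
E\exp\Big(\eta\big[(1-8\eps)\cK(\xi)-\cL(\xi)+(1-\eps)(\hat F(\xi)-\bar F(\xi))\big]\Big)\le1.
\end{equation}
Moreover,
\begin{equation}\label{var}
\Var\cL(\xi)\le C\big(w+\max_{i,r}d_{ir}(\xi)\big)\cK(\xi),\qquad\max_{i,r}d_{ir}(\xi)\le B_0+2\cK(\xi)/a_\pi.
\end{equation}
\end{prop}

The second bounds the effect of a change in the regression coefficients.

\begin{prop}\label{p:stab}
Let $\xi,\tilde\xi\in\Xi^+$ differ only in their coefficients $\beta,\tilde\beta$, and let $\Delta^2=\sum_{i,l}|(\tilde\beta_l-\beta_l)x_i|^2$. There is a linear form $J$, depending only on $\xi$ and the data, such that
\begin{equation}\label{em}
\cL(\tilde\xi)\le\cL(\xi)+J(\tilde\beta-\beta)+\Delta^2/2.
\end{equation}
For each $Q\in\{\cK,\hat F,\bar F\}$,
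\begin{equation}\label{lip}
\big|Q(\tilde\xi)^{1/2}-Q(\xi)^{1/2}\big|\le\Delta/\sqrt2,\qquad\text{and hence}\qquad|Q(\tilde\xi)-Q(\xi)|\le\eps Q(\xi)+\Delta^2/\eps.
\end{equation}
\end{prop}

The third controls the labels.

\begin{prop}\label{p:lab}
There is a random variable $W_0$ with $EW_0\le C\Lambda$ such that, for all $\xi\in\Xi$,
\[
(1-5\eps)\bar F(\xi)\le\hat F(\xi)+C\Lambda^2\big(L\|x\|_\infty^2|\beta|_1^2+D\big)+W_0.
\]
\end{prop}

\subsection{Proof of Theorem \ref{uniform} from the propositions}

\emph{Step 1: the unpenalized parameters.}
Let $\delta=1/(nT)$. Take a maximal $\delta$-separated set $\cN$ of admissible values of $(\pi_l,\Omega_l)_{l\le k}$, for the distance
\[
\max_l\big(|\log\pi_l-\log\pi_l'|\vee\|\Omega_l-\Omega_l'\|_{\rm op}\big).
\]
Each $\Omega_l$ lies in the unit ball of a space of dimension at most $qb$. Comparing volumes gives
\[
|\cN|\le(1+2w/\delta)^k(1+2/\delta)^{kqb},
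\]
and the second factor is absent in case (P). Thus $\log|\cN|\le CD\Lambda$.

For $\xi\in\Xi$, let $\xi'\in\Xi$ have the same $\beta$, with $(\pi,\Omega)$ replaced by a point of $\cN$ within distance $\delta$. Comparing the two mixtures term by term,
\[
\Big|\log\frac{s_\xi(y|x_i)}{s_{\xi'}(y|x_i)}\Big|\le\delta\Big(1+\frac q{2a}+|y|^2+qA_\beta^2\Big).
\]
Let $V$ be the sum over $i$ of the right-hand side at $y=Y_i$. Since $E|Y_i|^2\le q/a+qA_\beta^2$ and $E|Y_i|^4\le CT^2$, we have $EV\le3$ and $EV^2\le C$. Also
\begin{equation}\label{net}
|\cL(\xi)-\cL(\xi')|\le V,\qquad|\cK(\xi)-\cK(\xi')|\le3.
\end{equation}

\emph{Step 2: a lattice.}
For $h>0$, let $\mathcal G\subset\Xi^+$ be the set of parameters with $(\pi,\Omega)\in\cN$ and $\beta\in(h\mathbb Z)^{kpq}$. By the choice of $L$,
\[
\sum_{\xi\in\mathcal G}e^{-L|\beta|_1/h}=|\cN|\Big(1+\frac2{e^L-1}\Big)^{kpq}\le e|\cN|.
\]
Define
\begin{align*}
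W_1&=\sup_{\mathcal G}\Big\{(1-8\eps)\cK-\cL+(1-\eps)(\hat F-\bar F)-\frac{L|\beta|_1}{\eta h}\Big\},\\
W_2&=\sup_{\mathcal G}\Big\{-\cL-\frac{L|\beta|_1}h\Big\}.
\end{align*}
By \eqref{exp} and \eqref{max}, $EW_1\le(1+\log|\cN|)/\eta\le CBD\Lambda$. Since $Ee^{-\cL(\xi)}=1$, we also have $Ee^{W_2}\le e|\cN|$. Markov's inequality then gives $E(W_2)_+^2\le C(D\Lambda)^2$.

\emph{Step 3: rounding.}
Fix the data, the labels, and $\xi\in\Xi$ with $(\pi,\Omega)\in\cN$. Round the entries of $\beta$ independently, each to one of its two neighbours in $h\mathbb Z$ and without bias. This gives a random $\tilde\xi\in\mathcal G$. Let $\tilde E$ denote expectation over the rounding. No entry crosses zero, and the entry $(l,z,j)$ has variance at most $h|\beta_{l,z,j}|$. Therefore
\[
\tilde E\tilde\beta=\beta,\qquad\tilde E|\tilde\beta|_1=|\beta|_1,\qquad\tilde E\Delta^2\le hn\|x\|_n^2|\beta|_1.
\]
Bound $W_1$ from below by its term at $\tilde\xi$, apply Proposition \ref{p:stab}, and take $\tilde E$. The linear term disappears, and we get
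\[
W_1\ge(1-9\eps)\cK(\xi)-\cL(\xi)+(1-\eps)^2\hat F(\xi)-\bar F(\xi)-\Big(\frac L{\eta h}+\frac{4hn\|x\|_n^2}\eps\Big)|\beta|_1.
\]
Choose the deterministic $h$ that minimizes the last bracket. The minimum is $4\|x\|_n\sqrt{nL/(\eta\eps)}$, which is at most $n\lambda/2$ by assumption.

If $B\ge T$, then $\hat F(\xi)=\bar F(\xi)=0$. Otherwise, Proposition \ref{p:lab} and the bound $\bar F\le2\cK$ give
\[
(1-\eps)^2\hat F(\xi)-\bar F(\xi)\ge-14\eps\cK(\xi)-C\Lambda^2\big(L\|x\|_\infty^2|\beta|_1^2+D\big)-(1-\eps)^2W_0.
\]
Together with \eqref{net}, this proves \eqref{u1} on all of $\Xi$, with
\[
W=W_1+V+3+\big(CD\Lambda^2+(1-\eps)^2W_0\big)\mathbf 1_{B<T}.
\]
The same rounding gives $W_2\ge-\cL(\xi)-n\lambda|\beta|_1/2$, because $\eta\le1$. This proves \eqref{u2} with $W'=(W_2)_++V$.\qed

\subsection{Proof of Theorem \ref{main}}
Fix $\xi^*\in\Xi$, and put
\[
\cO^*=KL_n(s_0,s_{\xi^*})+\lambda|\beta^*|_1,\qquad X=\cL(\xi^*)+n\lambda|\beta^*|_1.
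\]
Then $EX=n\cO^*$, and $\cL(\hat\xi)+n\lambda|\hat\beta|_1\le X$ by definition of the Lasso. Inequality \eqref{u1} at $\hat\xi$ yields
\begin{equation}\label{almost}
(1-23\eps)E[KL_n(s_0,\hat s(\lambda))]\le\cO^*+\frac{C(B+\Lambda)D\Lambda}n+\frac{C\Lambda^2L\|x\|_\infty^2}n\,E|\hat\beta|_1^2\,\mathbf 1_{B<T}.
\end{equation}
Note that $(1-23\eps)^{-1}\le1+46\eps$. For part (ii), take $B=\max(B_0,T)\le CM$ and then the infimum over $\xi^*$.

For part (i), take $B=B_0\le Cw$. The middle term of \eqref{almost} is then at most $CR$. By \eqref{u2}, $n\lambda|\hat\beta|_1/2\le X+W'$, so
\[
\lambda^2E|\hat\beta|_1^2\le C\big((\cO^*)^2+R^2+n^{-2}\Var\cL(\xi^*)\big).
\]
We bound the variance by \eqref{var}. In case (U),
\[
\Var\cL(\xi^*)\le C(w+T)n\cO^*\le Cn^2R\,\cO^*.
\]
In case (P), the second bound of \eqref{var} gives
\[
\Var\cL(\xi^*)\le Cn^2\big(R\,\cO^*+(\cO^*)^2/a_\pi\big).
\]
In both cases the last term of \eqref{almost} is at most $C\gamma(\cO^*+R)^2$. It remains to let $\cO^*$ decrease to $\cO(\lambda)$.\qed

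\section{Proofs of Propositions \ref{p:exp}, \ref{p:stab} and \ref{p:lab}}\label{s:props}

\subsection{Proof of Proposition \ref{p:exp}}
We use two lemmas, proved in Section \ref{s:details}.

\begin{lem}\label{l:gauss}
Let $\varphi=\varphi(\cdot\,;\mu,\Omega)$ and $\varphi'=\varphi(\cdot\,;\mu',\Omega')$, where $\Omega$ and $\Omega'$ have spectra in $[a,1]$. Let $d'=KL(\varphi,\varphi')$ and $\rho(U)=\log(\varphi/\varphi')(\mu+\Omega^{-1/2}U)$, with $U$ standard Gaussian. For $|t|\le a/2$ and $0\le\theta\le a^2/8$,
\[
\log Ee^{t\rho}\le(t+2t^2/a)\,d',\qquad\log Ee^{\theta|\nabla\rho|^2}\le16\theta d'/a.
\]
\end{lem}

Fix $\xi\in\Xi^+$ and $i$. Let $f=\log(s_0/s_\xi)(Y_i|x_i)$, and let $E_r$ denote expectation given $Z_i=r$. Put
\[
\psi(u)=e^{-u}-1+u\ge0,\qquad K_r=E_r\psi(f).
\]
Since $Ee^{-f}=1$, we have $\sum_r\pi^0_{ir}K_r=Ef$.

\begin{lem}\label{l:var}
For every $r$, we have $E_rf\le w+d_{ir}$ and $E_rf^2\le C(w+d_{ir})K_r$.
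\end{lem}

The first bound of \eqref{var} follows by summing over $r$ and $i$.

Now fix $r$, and write $d=d_{ir}$ and $F=F_{ir}$. Let $\rho_l$ be the log-likelihood ratio of $\varphi^0_{ir}$ to the $l$th component of $s_\xi(\cdot|x_i)$. Then $f\ge\log a_\pi+\min_l\rho_l$. With $t=a\eps/4$, Lemma \ref{l:gauss} gives
\[
E_re^{-tf}\le a_\pi^{-t}\sum_lE_re^{-t\rho_l}\le\exp\big(2w-t(1-\eps/2)d\big).
\]
If $d>B_0$, then $2w\le t\eps d/4$, so
\begin{equation}\label{tail}
E_re^{-tf}\le\exp\big(-t(1-3\eps/4)d\big).
\end{equation}
In this case Jensen's inequality gives $E_rf\ge(1-3\eps/4)d$, and hence $K_r\ge E_rf-1\ge d/2$. This proves the second bound of \eqref{var}, since $a_\pi K_r\le\cK(\xi)$. As $F\le d\,\mathbf 1_{d>B_0}$, it also shows that $F\le2K_r$ for every value of $d$. Thus $\bar F\le2\cK$.

Let $g=f-(1-\eps)F_{iZ_i}$. We claim that
\begin{equation}\label{claim}
E_r\psi(\eta g)\le8\eps\eta K_r.
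\end{equation}
We take the constant in $\eta=c/B$ small enough that $\eta\le t$ and $2\eta B\le\eps^2$.

Suppose first that $d\ge B/\eps^2$. By \eqref{tail} and $F\le d$, we have $E_re^{-tg}\le1$. Jensen's inequality then gives $E_re^{-\eta g}\le1$. Also $F\ge(1-2\eps)d$ and $w\le\eps d$. Therefore
\[
E_r\psi(\eta g)\le\eta E_rg\le\eta\big(w+d-(1-3\eps)d\big)\le4\eps\eta d\le8\eps\eta K_r.
\]

Suppose next that $d<B/\eps^2$, so that $2\eta F\le1$. By convexity,
\[
\psi(\eta g)\le\tfrac12\psi(2\eta f)+\tfrac12\psi\big(-2\eta(1-\eps)F\big).
\]
If $f\ge0$, then $\psi(2\eta f)\le2\eta^2f^2$. If $f\le0$, the power series of $\psi$ gives $\psi(2\eta f)\le4\eta^2\psi(f)$. Finally, $\psi(-u)\le u^2$ on $[0,1]$. Using Lemma \ref{l:var} and $F^2\le2BK_r/\eps^2$, we obtain
\[
E_r\psi(\eta g)\le\eta^2\big(E_rf^2+2K_r+2F^2\big)\le C\eta^2BK_r.
\]
This proves \eqref{claim} when $c$ is small enough.

Averaging \eqref{claim} over $r$ gives
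\[
Ee^{-\eta g}=1-\eta Eg+E\psi(\eta g)\le\exp(-\eta Eg+8\eps\eta Ef).
\]
The product of these inequalities over $i$ is \eqref{exp}.\qed

\subsection{Proof of Proposition \ref{p:stab}}
Fix $i$, and put $\mu_l=\beta_lx_i$, $v_l=(\tilde\beta_l-\beta_l)x_i$ and $\sigma=\max_l|v_l|$. For $t\in[0,1]$, let $m_t$ be the mixture with proportions $\pi_l$, precisions $\Omega_l$ and means $\mu_l+tv_l$. Define its posterior weights and its score by
\[
\tau_l^{(t)}(y)=\frac{\pi_l\varphi(y;\mu_l+tv_l,\Omega_l)}{m_t(y)},\qquad S_t(y)=\partial_t\log m_t(y)=\sum_l\tau_l^{(t)}(y)\,\langle v_l,\Omega_l(y-\mu_l-tv_l)\rangle.
\]
By concavity of the logarithm and $\Omega_l\preceq I$,
\[
\log\frac{m_1(y)}{m_0(y)}\ge\sum_l\tau_l^{(0)}(y)\log\frac{\varphi(y;\mu_l+v_l,\Omega_l)}{\varphi(y;\mu_l,\Omega_l)}\ge S_0(y)-\frac{\sigma^2}2.
\]
The term $S_0(Y_i)$ is linear in $\tilde\beta-\beta$. Summing over $i$ gives \eqref{em}.

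By convexity of the exponential, for every real $u$,
\[
\int e^{uS_t}m_t\le\sum_l\pi_l\exp\big(u^2|v_l|_{\Omega_l}^2/2\big)\le e^{u^2\sigma^2/2}.
\]
Let $K(t)=KL(s_0(\cdot|x_i),m_t)$. Since $S_t(y)$ grows at most linearly in $y$, uniformly in $t$, we may differentiate under the integral, and $K'(t)=-\int S_t\,s_0(\cdot|x_i)$. The entropy inequality $E_Pg\le KL(P,P')+\log E_{P'}e^g$ (see \cite{BLM}) gives
\[
-uK'(t)\le K(t)+u^2\sigma^2/2\qquad\text{for all }u\in\mathbb R.
\]
Hence $|K'|\le\sigma\sqrt{2K}$, and so $|\sqrt{K(1)}-\sqrt{K(0)}|\le\sigma/\sqrt2$.

By \eqref{defd} and the triangle inequality, $\sqrt{d_{ir}}$ also changes by at most $\sigma/\sqrt2$ between $\xi$ and $\tilde\xi$. The same is then true of $\sqrt{F_{ir}}$. Minkowski's inequality gives the first part of \eqref{lip} for each of the three sums. The second part follows from $\sqrt{2Q}\,\Delta\le\eps Q+\Delta^2/(2\eps)$.\qed

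\subsection{Proof of Proposition \ref{p:lab}}
We need a covering bound, proved in Section \ref{s:details}.

\begin{lem}\label{l:cover}
Let $H(m)=C(L\|x\|_\infty^2m^2+D)$, with $C$ large enough. For all $m\ge0$ and $u>0$, the set of arrays
\[
\Big\{\big(d_{ir}(\xi)^{1/2}\big)_{i,r}:\ \xi\in\Xi,\ |\beta|_1\le m\Big\}
\]
is covered by at most $\exp(\Lambda\lfloor H(m)/u^2\rfloor)$ balls of radius $u$ for the supremum norm.
\end{lem}

The same bound holds for the arrays $G(\xi)=(F_{ir}(\xi)^{1/2})_{i,r}$, whose entries lie in $[0,\sqrt T]$. Let $u_\alpha=(1+\eps)^\alpha/\sqrt n$. We use the integers $\alpha\ge0$ with $u_\alpha\le\sqrt T$, of which there are at most $C\Lambda$. Put
\[
\hat N_\alpha(\xi)=\sum_i\mathbf 1\{G_{iZ_i}(\xi)>u_\alpha\},\qquad\bar N_\alpha(\xi)=E\hat N_\alpha(\xi).
\]

\emph{One level.}
Fix $\alpha$ and let $v=\eps u_\alpha/2$. For each integer $N\ge0$, the arrays $G(\xi)$ with $H(|\beta|_1)\le(N+\frac12)v^2$ have a deterministic $v$-net with at most $e^{\Lambda N}$ points. To each point $G'$ of this net associate the array $\chi_{ir}=\mathbf 1\{G'_{ir}>u_\alpha+v\}$. Call $\mathcal X_N$ the resulting family. If $G'$ is within $v$ of $G(\xi)$, then
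\begin{equation}\label{sandwich}
\mathbf 1\{G_{ir}(\xi)>u_{\alpha+1}\}\le\chi_{ir}\le\mathbf 1\{G_{ir}(\xi)>u_\alpha\}.
\end{equation}
For a fixed $\chi$, the $\chi_{iZ_i}$ are independent Bernoulli variables. Since $1-e^{-\eps}\ge\eps/(1+\eps)$, the variable
\[
X_\chi=\frac1{1+\eps}\sum_{i,r}\pi^0_{ir}\chi_{ir}-\sum_i\chi_{iZ_i}
\]
satisfies $Ee^{\eps X_\chi}\le1$. Let
\[
W^{(\alpha)}=\sup_{N\ge0}\ \max_{\chi\in\mathcal X_N}\big\{X_\chi-N(\Lambda+\log(2T))/\eps\big\}.
\]
By \eqref{max},
\[
EW^{(\alpha)}\le\frac1\eps\log\sum_{N\ge0}(2T)^{-N}\le\frac1{\eps T}.
\]
Every $\xi\in\Xi$ belongs to the class of index $N=\lfloor2H(|\beta|_1)/v^2\rfloor$, because $y\le\lfloor2y\rfloor+\frac12$ for $y\ge0$. With \eqref{sandwich}, we conclude that for all $\xi\in\Xi$,
\begin{equation}\label{level}
\bar N_{\alpha+1}(\xi)\le(1+\eps)\Big(\hat N_\alpha(\xi)+\frac{C\Lambda H(|\beta|_1)}{u_\alpha^2}+W^{(\alpha)}\Big).
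\end{equation}

\emph{Sum over the levels.}
Let
\[
\omega_\alpha=u_{\alpha+2}^2-u_{\alpha+1}^2=(1+\eps)^4(u_\alpha^2-u_{\alpha-1}^2).
\]
Then $\omega_\alpha\le u_\alpha^2\le T$. For $0\le y\le\sqrt T$, telescoping gives
\[
y^2\le u_1^2+\sum_\alpha\omega_\alpha\mathbf 1\{y>u_{\alpha+1}\},\qquad\sum_\alpha\omega_\alpha\mathbf 1\{y>u_\alpha\}\le(1+\eps)^4y^2.
\]
Multiply \eqref{level} by $\omega_\alpha$ and sum over $\alpha$. This yields
\[
\bar F(\xi)\le(1+\eps)^5\hat F(\xi)+C\Lambda^2H(|\beta|_1)+\Big[nu_1^2+(1+\eps)\sum_\alpha\omega_\alpha W^{(\alpha)}\Big].
\]
The bracket does not depend on $\xi$, and its expectation is at most $C\Lambda$. Dividing by $(1+\eps)^5$ completes the proof.\qed

\section{Technical details}\label{s:details}

\subsection{Proof of Lemma \ref{l:gauss}}
Rotate $U$ so that $\Omega^{-1/2}\Omega'\Omega^{-1/2}$ is diagonal, with entries $g_z\in[a,1/a]$. For some vector $v$,
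\[
d'=\tfrac12\sum_z(g_z-1-\log g_z+g_zv_z^2),\qquad\rho-d'=\sum_z\Big[\tfrac12(g_z-1)(U_z^2-1)-g_zv_zU_z\Big].
\]
The inequality $g-1-\log g\ge(g-1)^2/(2\max(1,g))$ gives
\begin{equation}\label{frob}
\sum_z\big[(g_z-1)^2+g_z^2v_z^2\big]\le2d'/a.
\end{equation}
Put $y_z=t(g_z-1)\in[-\frac12,\frac12]$. A Gaussian integration gives
\[
\log Ee^{t(\rho-d')}=\sum_z\Big[\frac{-y_z-\log(1-y_z)}2+\frac{t^2g_z^2v_z^2}{2(1-y_z)}\Big]\le t^2\sum_z\big[(g_z-1)^2+g_z^2v_z^2\big],
\]
and \eqref{frob} yields the first bound. For the second,
\[
|\nabla\rho|^2\le2\sum_z\big[(g_z-1)^2U_z^2+g_z^2v_z^2\big].
\]
We have $2\theta(g_z-1)^2\le1/4$, and $\log Ee^{yU_z^2}\le2y$ for $0\le y\le1/4$. We conclude by \eqref{frob} again.\qed

\subsection{Proof of Lemma \ref{l:var}}
This lemma is related to the comparisons between Kullback--Leibler and Hellinger divergences obtained for location mixtures in \cite{JPW,LM}. Those results are not used here. We use the Gaussian Poincar\'e and logarithmic Sobolev inequalities (see \cite{BLM}): if $h$ is a locally Lipschitz, square integrable function of a standard Gaussian vector, then
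\[
\Var h\le E|\nabla h|^2,\qquad\Ent(h^2):=E\Big[h^2\log\frac{h^2}{Eh^2}\Big]\le2E|\nabla h|^2.
\]

Write $\varphi=\varphi^0_{ir}$, $d=d_{ir}$ and $E=E_r$, and omit $x_i$. All functions are viewed as functions of the standard Gaussian vector $U=(\Omega^0_r)^{1/2}(Y_i-\mu^0_{ir})$. Let $\varphi_l$ be the components of $s_\xi$, and put $\rho_l=\log(\varphi/\varphi_l)$ and $d_l=E\rho_l$. Let $l^*$ minimize $d_l$. Since $s_\xi\ge a_\pi\varphi_{l^*}$ and $E\log(s_0/\varphi)\le0$, we have $Ef\le w+d$.

\emph{The gradient.}
Let $t=a/4$ and $\theta=a^2/384$. The posterior weights $\tau_l=\pi_l\varphi_l/s_\xi$ satisfy
\[
\nabla\log(s_\xi/\varphi)=-\sum_l\tau_l\nabla\rho_l,\qquad\tau_l\le\tau_l^{t/3}\le\big(a_\pi^{-1}e^{\rho_{l^*}-\rho_l}\big)^{t/3}.
\]
By convexity, H\"older's inequality and Lemma \ref{l:gauss},
\begin{align*}
Ee^{\theta|\nabla\log(s_\xi/\varphi)|^2}&\le\sum_lE\big[\tau_le^{\theta|\nabla\rho_l|^2}\big]\le a_\pi^{-t/3}\sum_l\Big(Ee^{t\rho_{l^*}}\,Ee^{-t\rho_l}\,Ee^{3\theta|\nabla\rho_l|^2}\Big)^{1/3}\\
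&\le a_\pi^{-t/3}\sum_l\big(e^{3td/2}e^{-td_l/2}e^{td_l/2}\big)^{1/3}\le e^{2w+d}.
\end{align*}
The same computation applies to $s_0$ with $0$ in place of $d$, since $\varphi$ is one of its components. By the Cauchy--Schwarz inequality, $Ee^{\theta|\nabla f|^2/4}\le e^{2w+d}$. Let $A$ be an event of positive probability. Jensen's inequality, applied conditionally on $A$, gives
\begin{equation}\label{grad}
E\big[|\nabla f|^2\mathbf 1_A\big]\le CP(A)\Big(w+d+\log\frac1{P(A)}\Big).
\end{equation}

\emph{The second moment.}
Let $h=(f-1)_+$ and $A=\{f>1\}$. We have $\psi(u)\ge u^2/2$ for $u\le0$, $\psi(u)\ge\min(u,1)^2/e$ for $u\ge0$, and $\psi(u)\ge(u-1)_+$. Hence
\[
f^2\le2e\,\psi(f)+2h^2,\qquad P(A)\le eK_r,\qquad Eh\le K_r.
\]
It remains to bound $Eh^2$. We may assume that $P(A)>0$. Note that $\nabla h=\mathbf 1_A\nabla f$ almost everywhere.

Suppose that $P(A)\le1/2$. Since $h$ vanishes outside $A$, Jensen's inequality gives $\Ent(h^2)\ge Eh^2\,\log(1/P(A))$. The logarithmic Sobolev inequality and \eqref{grad} yield
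\[
Eh^2\le CP(A)\Big(1+\frac{w+d}{\log(1/P(A))}\Big)\le C(w+d)K_r.
\]

Suppose that $P(A)>1/2$. The Poincar\'e inequality and \eqref{grad} give $\Var h\le C(w+d)K_r$. Applied on the whole space, they give $\Var f\le C(w+d)$. Thus
\[
Eh\le(Ef)_++\sqrt{\Var f}\le C(w+d).
\]
Together with $Eh\le K_r$, this gives $(Eh)^2\le C(w+d)K_r$.\qed

\subsection{Proof of Lemma \ref{l:cover}}
It suffices to build a cover of radius $3u$. We approximate the three ingredients of \eqref{defd} in turn. The first step is Maurey's sampling argument and the second is a perceptron argument; see \cite{Zha} for both methods.

\emph{The means.}
We look for $\beta'$ in a fixed finite set with $\max_{i,l}|(\beta_l-\beta_l')x_i|\le u$. If $m\|x\|_\infty\le u$, take $\beta'=0$.

Otherwise, consider the random array which, with probability $|\beta_{l,z,j}|/m$, has the single nonzero entry $m\operatorname{sign}(\beta_{l,z,j})$ in position $(l,z,j)$, and which is zero with the remaining probability. Let $\beta'$ be the average of $N_1$ independent copies. For each $i$, the vector $(\beta_l'x_i)_l\in\mathbb R^{kq}$ is an average of independent vectors with norm at most $m\|x\|_\infty$ and mean $(\beta_lx_i)_l$. Its expected distance to the mean is at most $m\|x\|_\infty/\sqrt{N_1}$. By the bounded differences inequality, this distance exceeds $(1+y)m\|x\|_\infty/\sqrt{N_1}$ with probability at most $e^{-y^2/2}$.

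Take $y=\sqrt{2\log(2n)}$ and $N_1=\lceil(1+y)^2m^2\|x\|_\infty^2/u^2\rceil$. A union bound over $i$ shows that a suitable $\beta'$ exists. It takes at most $(2kpq+1)^{N_1}$ values. The logarithm of this number is at most $C\Lambda Lm^2\|x\|_\infty^2/u^2$.

Let $\nu_{il}$ be the projection of $\beta_l'x_i$ on $[-A_\beta,A_\beta]^q$, and let $v_{irl}=\mu^0_{ir}-\nu_{il}$. Then
\[
|v_{irl}-(\mu^0_{ir}-\beta_lx_i)|\le u,\qquad|v_{irl}|_\infty\le2A_\beta.
\]
In case (P), the $\Omega_l$ and the $c_{rl}$ are fixed. We then use their exact values and omit the next two steps.

\emph{The quadratic forms.}
Fix $\beta'$ and $l$. For each nonzero $v$ among the $nk$ vectors $v_{irl}$, let $P_v$ be the block diagonal part of $vv^t/|v|$. Writing $v_I$ for the restriction of $v$ to a block $I$, its Frobenius norm satisfies
\[
\|P_v\|_F^2=\sum_I\frac{|v_I|^4}{|v|^2}\le\Gamma:=4bA_\beta^2.
\]
Start from $\Omega'=0$. As long as some $v$ has $|\langle\Omega_l-\Omega',P_v\rangle|>u\sqrt a$, add $\pm(u\sqrt a/\Gamma)P_v$ to $\Omega'$, with the sign of this inner product. Each step decreases $\|\Omega_l-\Omega'\|_F^2$ by at least $au^2/\Gamma$, and the initial value is at most $q$. So there are at most $N_2=\lfloor q\Gamma/(au^2)\rfloor$ steps. The final matrix $\Omega_l'$ takes at most $(2nk+1)^{N_2}$ values.

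Both $\Omega_l$ and $\Omega'_l$ are block diagonal, so for all the vectors $v$ considered,
\[
|v^t(\Omega_l-\Omega_l')v|\le u\sqrt a\,|v|\le u|v|_{\Omega_l}.
\]
It follows that $\big||v|_{\Omega_l}-(v^t\Omega_l'v)_+^{1/2}\big|\le u$. Given $\beta'$, the logarithm of the number of possible $(\Omega_l')_{l\le k}$ is at most $C\Lambda kqbA_\beta^2/u^2$.

\emph{The constants.}
Round each $\sqrt{c_{rl}}$ down to a multiple $\zeta_{rl}$ of $u$. The logarithm of the number of outcomes is at most
\[
k^2\log\big(1+\lfloor\sqrt{q/a}/u\rfloor\big)\le k^2q/(au^2).
\]

By \eqref{defd}, the number $\min_l\big(\zeta_{rl}^2+\frac12(v_{irl}^t\Omega_l'v_{irl})_+\big)^{1/2}$ is within $u+2u/\sqrt2\le3u$ of $\sqrt{d_{ir}(\xi)}$. Put $y_0=C(L\|x\|_\infty^2m^2+D)/u^2$, with $C$ large. The logarithm of the size of the cover is at most $\Lambda y_0$. If $y_0<1$, every step has a single outcome, so this logarithm is zero. In all cases it is at most $\Lambda\lfloor2y_0\rfloor$.\qed

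\subsection{Proof of Proposition \ref{lower}}\label{s:lower}
In this section all constants are absolute.

(a) Choose diagonal matrices $\Sigma_1,\dots,\Sigma_{k'}$ with diagonal entries in $\{1,2\}$, any two of which differ in at least $q/4$ places. The Varshamov--Gilbert bound provides $e^{q/8}$ such matrices, which is enough because $k\le n$.

Let $N=k'q(b+1)/2$. A vector $\omega\in\{0,1\}^N$ lists the entries on and above the diagonal of $k'$ symmetric block diagonal matrices $P_{r,\omega}$. For a constant $c_1\le1/8$, put
\[
\Sigma_{r,\omega}=\Sigma_r+\delta P_{r,\omega},\qquad\delta=c_1\sqrt{k'/n}.
\]
Then $\|\delta P_{r,\omega}\|_F\le c_1$, so all the spectra lie in $[1/2,3]$. Let $s_\omega$ be the uniform mixture of the centred Gaussians with covariances $\Sigma_{r,\omega}$. It belongs to the model, with $\beta=0$. (If $k'=1$, repeat the component $k$ times.)

Write $\aff(s,t)=\int\sqrt{st}$. Consider two centred Gaussians whose covariances $\Sigma,\Sigma'$ have spectra in $[1/2,3]$, and let $g_z$ be the eigenvalues of $(\Sigma')^{-1}\Sigma$. Then
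\[
KL=\tfrac12\sum_z(g_z-1-\log g_z),\qquad-\log\aff=\tfrac12\sum_z\log\frac{1+g_z}{2\sqrt{g_z}}.
\]
Both quantities lie between two positive multiples of $\|\Sigma-\Sigma'\|_F^2$.

Let $d_H$ be the Hamming distance. If $d_H(\omega,\omega')=1$, convexity gives $nKL(s_\omega,s_{\omega'})\le Cc_1^2$. Fix $c_1$ so that this is at most $1/2$. By Pinsker's inequality, the laws of the two samples are then within total variation distance $1/2$. Assouad's lemma \cite{Tsy} gives $\max_\omega E_\omega d_H(\hat\omega,\omega)\ge N/4$ for every estimator $\hat\omega$.

For $r\ne r'$ we have $\|\Sigma_{r,\omega}-\Sigma_{r',\omega'}\|_F\ge\sqrt q/4$. The square root of a sum is at most the sum of the square roots, so for $\omega\ne\omega'$,
\[
1-\aff(s_\omega,s_{\omega'})\ge\frac{c\,\delta^2d_H(\omega,\omega')}{k'}-(k'-1)e^{-cq}\ge\frac{c'\,d_H(\omega,\omega')}n.
\]
The last step holds when the constant in the definition of $k'$ is large enough.

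Finally, $h_n^2(s,t)=\frac1n\sum_i\int(\sqrt{s(\cdot|x_i)}-\sqrt{t(\cdot|x_i)})^2$ is the square of a distance, and $h_n^2\le KL_n$. Let $\hat\omega$ minimize $h_n(s_\omega,\tilde s)$. Then
\[
KL_n(s_\omega,\tilde s)\ge\tfrac14h_n^2(s_\omega,s_{\hat\omega})\ge\frac{c'd_H(\omega,\hat\omega)}{2n},
\]
and (a) follows.

(b) Draw the $2n$ means $\mu^0_{ir}$ independently and uniformly in $[-A_\beta,A_\beta]$. The design matrix is $\sqrt n$ times an orthogonal matrix. Hence $\mu^0_{ir}=\beta_rx_i$ for some $\beta_r$ with $|\beta_r|\le A_\beta$, and so $|\beta|_1\le2A_\beta\sqrt n$.

Fix $i$. Let $\nu_1,\nu_2$ be the two means of $\tilde s(\cdot|x_i)$, and let $Y'$ be a new draw from $s_0(\cdot|x_i)$. The differential entropy of $s_0(\cdot|x_i)$ is at most $\log2+\frac12\log(2\pi e)$. Also
\[
-\log\tilde s(y|x_i)\ge\tfrac12\log(2\pi)+\tfrac12\min_l(y-\nu_l)^2.
\]
Averaging over the means and the data,
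\[
E\,KL\big(s_0(\cdot|x_i),\tilde s(\cdot|x_i)\big)\ge\tfrac12E\min_l(Y'-\nu_l)^2-\log2-\tfrac12.
\]
With probability $1/2$, $Y'$ comes from the component other than $Z_i$. Given the data and the labels, the mean of that component at $x_i$ is still uniform. So in this case $Y'$ has conditional density at most $1/(2A_\beta)$, and $\min_l|Y'-\nu_l|\ge A_\beta/4$ with conditional probability at least $1/2$. Therefore $E\min_l(Y'-\nu_l)^2\ge A_\beta^2/64$. Averaging over $i$, the Bayes risk is at least $A_\beta^2/128-2$, and so is the risk at some value of the means.\qed

\end{document}
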